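# Stopping regions under a varying discount rate and the speed measure of a one-dimensional diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the reward in an infinite horizon optimal stopping problem and let the discount rate vary. We ask which families of stopping regions can occur, and whether they determine the underlying diffusion. The diffusions considered are regular, in natural scale on an open interval, and killed only at its end points. The reward $g\ge 0$ is continuous, and $g(x)/(1+|x|)$ has finite limits at the end points.

If $g$ is strictly positive, the stopping regions determine the speed measure on the union of the continuation regions. A single zero of $g$ can destroy this. If $g$ is strictly positive and strictly convex, every increasing right-continuous family of closed sets with empty intersection and dense union is the family of stopping regions of exactly one diffusion, and the correspondence is a homeomorphism. For such a reward of class $C^1$, the possible sets of discount rates at which smooth fit fails are exactly the countable unions of intervals $[a,b)$. There is even a diffusion for which smooth fit fails at every stopping point for every discount rate.

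## 1 Introduction

Let $X$ be a regular diffusion in natural scale on an open interval $I=(l,r)$, bounded or not, which is killed only if it reaches an end point. Its generator is $\frac{d}{dm}\frac{d}{dx}$, where $m$ is the speed measure. In this way such diffusions correspond bijectively to the class $\mathcal M$ of Radon measures on $I$ with full support, see Itô and McKean [8]. A diffusion with any other known scale function is brought to this form by a change of variable.

Throughout, the reward $g:I\to[0,\infty)$ is continuous, does not vanish identically, and satisfies
$$\frac{g(x)}{1+|x|}\ \text{ has finite limits at } l \text{ and } r. \tag{1.1}$$
For bounded $I$ this says that $g$ extends continuously to $[l,r]$. For $\alpha>0$ put
$$V_\alpha(x):=\sup_\tau \mathbb E_x\big(e^{-\alpha\tau}g(X_\tau)\big),\qquad \Gamma_\alpha:=\{V_\alpha=g\},\qquad C_\alpha:=I\setminus\Gamma_\alpha ,$$
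where $\tau$ runs over the stopping times and nothing is paid unless $\tau$ precedes the life time. The stopping regions $\Gamma_\alpha$ increase with $\alpha$. They are the sublevel sets of the *critical discount rate*
$$A(x)=A_m(x):=\inf\{\alpha>0: x\in\Gamma_\alpha\}\in[0,\infty].$$

Our starting point is an example of Crocce and Mordecki [3], which Salminen and Ta [18] explained through the Riesz representation. For Brownian motion made sticky at $0$ and $g(x)=(1+x)^+$, the optimal threshold stays at $0$ for a whole interval of discount rates, and smooth fit fails for $\alpha\in[\alpha_1,1/2)$. The number $\alpha_1$ determines the stickiness. So one atom of $m$ can be read off from the way $\Gamma_\alpha$ moves, without knowing any value $V_\alpha(x)$. Can all of $m$ be read off in this way? Which motions of $\Gamma_\alpha$ are possible, and for which sets of rates can smooth fit fail?

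The closest earlier result known to us is due to Alfonsi and Jourdain [1]. For perpetual puts and calls they obtain a bijection between continuous volatilities, bounded and bounded away from zero, and a class of $C^1$ exercise boundaries viewed as functions of the strike. Ekström and Hobson [6], Hobson and Klimmek [7] and Klimmek [9] construct generalized diffusions from the *values* of a parametrized family of problems. In these works the discount rate is fixed, the reward varies, and the stopping rules are one-sided. The unknown is then essentially a single fundamental solution. In our problem the fundamental solutions change with the parameter, no values are observed, and $C_\alpha$ may have infinitely many components.

Index functions whose level sets are stopping regions appear in Bank and Baumgarten [2] and in [9]. Kruse and Strack [11] realize prescribed stopping regions by changing the payoff instead of the process. Our existence theorem also has relatives outside optimal stopping: Krein's correspondence for strings, see [10], and the Hele-Shaw flows with prescribed smooth domains of Ross and Witt Nyström [16].

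Section 2 collects what we need about the direct problem. Section 3 treats uniqueness. If $\{g>0\}$ is an interval and $m$ is known on $\{g=0\}$, the stopping regions determine $m$ on $\{A>0\}$, see Theorem 3.4. No smoothness of $g$ or $m$ is assumed. The main tool is an evolution equation for $\alpha\mapsto V_\alpha$ in which $m$ does not appear. Example 3.6 shows that the conclusion fails for $g(x)=x^2$.

Section 4 contains the main result, Theorem 4.3. For strictly positive and strictly convex $g$, the map $m\mapsto A_m$ is a homeomorphism of $\mathcal M$ onto the set of all positive lower semicontinuous functions that are finite on a dense set.

In Section 5 we show, for $C^1$ rewards, that smooth fit fails precisely at the rates that $A$ jumps over. Together with Theorem 4.3 this identifies all possible sets of such rates. We end by returning to sticky Brownian motion.

## 2 Value functions and the critical discount rate

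We write $u''$ for the second derivative in the sense of distributions, and $u^+,u^-$ for the right and left derivatives. A continuous function $u$ is called *$\alpha$-harmonic* on an open set if $u''=\alpha u\,m$ there. Two classical facts are used, see Dynkin [5], Salminen [17], and Dayanik and Karatzas [4].

First, a finite function $u\geq 0$ is $\alpha$-excessive if and only if it is continuous and $\sigma_u:=\alpha u\,m-u''$ is a non-negative measure. This is the Riesz measure of $u$. The one-sided derivatives of $u$ then exist, and
$$u^+(z)-u^-(z)=\alpha u(z)\,m(\{z\})-\sigma_u(\{z\}), \tag{2.1}$$
which is the jump formula of [18, Theorem 3.4].

Second, $V_\alpha$ is the smallest $\alpha$-excessive majorant of $g$ and, when finite, is $\alpha$-harmonic on $C_\alpha$. By regularity $V_\alpha>0$ on $I$, so $g>0$ on $\Gamma_\alpha$.

We also use an elementary observation.

> (∗) A continuous function which majorizes a convex function, and is locally convex wherever the two differ, is convex.

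Indeed, it has the local submean property at every point.

The next characterization is of a familiar kind; compare Lamberton and Zervos [12]. We include a proof to cover all boundary types.

**Lemma 2.1.** *$V_\alpha$ is the only continuous function $u:I\to\mathbb R$ such that*

*(a) $u\ge g$;*

*(b) $u''\le\alpha u\,m$ on $I$, with equality on $\{u>g\}$;*

*(c) $(u(x)-g(x))/(1+|x|)\to0$ at $l$ and at $r$.*

*Proof.* Let $u,v$ satisfy (a)–(c). On $\{u>v\}$ we have $(u-v)''\ge\alpha(u-v)m$, so $f:=\max(u-v,0)$ is convex by (∗). Condition (c) at $r$ makes $f$ non-increasing, and (c) at $l$ makes it non-decreasing. A positive constant does not satisfy $f''\ge\alpha fm$, so $f=0$. By symmetry $u=v$.

It remains to show that $V_\alpha$ is finite and satisfies (c), say at $r$. For each $\varepsilon>0$ it suffices to find a finite excessive $f\ge g$ with $\limsup_{x\to r}(f-g)/(1+|x|)\le\varepsilon$. Let $\kappa_l,\kappa_r$ be the limits in (1.1), and let $K$ be large. If $r<\infty$, take $f(x)=g(r-)+\varepsilon+K(r-x)$. If $r=\infty$ and $l>-\infty$, take $f(x)=K+(\kappa_r+\varepsilon)(x-l)$. If $I=\mathbb R$, take
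$$f(x)=K+\int_{(0,1)}\max\big\{(\kappa_r+\varepsilon)(x-y),\,(\kappa_l+\varepsilon)(y-x)\big\}\,\frac{m(dy)}{m((0,1))}.$$
In the last case $f\ge g$ and $f''\le\alpha Km\le\alpha fm$ for large $K$. The required size of $K$ depends on $m$ only through a lower bound for $m((0,1))$. ∎

The lemma implies the following *restriction property*. Let $J\subset I$ be an open interval each of whose end points lies in $\Gamma_\alpha\cup\{l,r\}$. Then, for all $\gamma\ge\alpha$, the restriction of $V_\gamma$ to $J$ is the value function of the problem with data $(J,m|_J,g|_J)$.

The function $\alpha\mapsto V_\alpha(x)$ is convex and non-increasing, being a supremum of such functions. Hence it is continuous, locally uniformly in $x$ by Dini's theorem. It follows that $\Gamma_\alpha=\{A\le\alpha\}$ and that $A$ is lower semicontinuous.

**Lemma 2.2.**

*(i) For an open set $O$ and $\alpha>0$, we have $A\ge\alpha$ on $O$ if and only if $V_\alpha$ is $\alpha$-harmonic on $O$.*

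*(ii) The set $\{A<\infty\}$ is dense in $\{g>0\}$.*

*(iii) If $g$ is convex, so is $V_\alpha$. If $g$ is strictly convex, then $A>0$ on $I$.*

*Proof.* (i) If $A\ge\alpha$ on $O$, then $V_\gamma$ is $\gamma$-harmonic on $O$ for $\gamma<\alpha$, and we let $\gamma\uparrow\alpha$.

Conversely, let $V_\alpha$ be $\alpha$-harmonic on $O$, and suppose that $x\in O\cap\Gamma_\gamma$ with $\gamma<\alpha$. Then $f:=V_\gamma-V_\alpha\geq0$ vanishes at $x$, and $f''\le(\gamma V_\gamma-\alpha V_\alpha)m$. The bracket is negative near $x$. So $f$ is strictly concave near a minimum point, which is impossible.

(ii) Suppose $A=\infty$ on an open interval in $\{g>0\}$, and let $\chi\ge0$ be a non-zero test function supported there. Then $\int V_\alpha\chi''dx\ge\alpha\int g\chi\,dm$ for all $\alpha$. This is impossible, since the left side is bounded as $\alpha\to\infty$.

(iii) The first claim follows from (∗). For the second, let $\tau$ be the exit time from a small interval $(x-h,x+h)$. As $\alpha\downarrow0$,
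$$\mathbb E_x(e^{-\alpha\tau}g(X_\tau))\to\tfrac12\big(g(x-h)+g(x+h)\big)>g(x). \qquad ∎$$

## 3 Uniqueness

In this section $m_1,m_2\in\mathcal M$, and a superscript $i$ refers to $m_i$. When $I$ is bounded, $g$ and $V_\alpha$ are extended continuously to $[l,r]$. They agree at $l$ and $r$.

For a strictly positive continuous convex function $u$ on $[a,b]$, define
$$G[u](x,y):=u(x)u(y)\,\frac{s(x\wedge y)\,\big(s(b)-s(x\vee y)\big)}{s(b)},\qquad s(x):=\int_a^x\frac{dy}{u(y)^2}.$$
This is a Green kernel in the following sense. Let $\nu$ be a signed Radon measure on $(a,b)$ with $\int(y-a)(b-y)|\nu|(dy)<\infty$. Then $w:=\int G[u](\cdot,y)\nu(dy)$ is the unique continuous function on $[a,b]$ with
$$\frac wu\,u''-w''=\nu,\qquad w(a)=w(b)=0. \tag{3.1}$$
To see this, write the equation as $(u^2(w/u)')'=-u\nu$ and take $s$ as the variable. The second derivative of any continuous convex function on $[a,b]$ satisfies the integrability condition. Directly from the definition,
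$$|\log(u_1/u_2)|\le t\ \text{ on } [a,b]\quad\Longrightarrow\quad e^{-8t}G[u_2]\le G[u_1]\le e^{8t}G[u_2]. \tag{3.2}$$

The next lemma is an envelope formula, in the sense of Milgrom and Segal [13]; see also [9]. Its point here is that the right side involves only $V_\alpha$ and $\Gamma_\alpha$.

**Lemma 3.1.** *Let $I$ be bounded and $g>0$ on $[l,r]$. Put $P_\alpha:=0$ on $\Gamma_\alpha$, and on each component $(a,b)$ of $C_\alpha$ put*
$$P_\alpha(x):=\int_{(a,b)}G\big[V_\alpha|_{[a,b]}\big](x,y)\,V_\alpha''(dy).$$
*Then, for each $x\in I$ and all but countably many $\alpha$,*
$$\alpha\,\partial_\alpha V_\alpha(x)=-P_\alpha(x). \tag{3.3}$$

*Proof.* By convexity, $\gamma\mapsto V_\gamma(x)$ is differentiable at all but countably many $\alpha$. Fix such an $\alpha$. If $x\in\Gamma_\alpha$, this function has a minimum at $\alpha$, and (3.3) holds.

Otherwise let $(a,b)$ be the component containing $x$, with kernel $G$. For $\gamma>0$ put
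$$h:=V_\gamma-V_\alpha,\qquad w:=(\alpha-\gamma)\int G(\cdot,y)V_\gamma(y)\,m(dy).$$
Since $m=V_\alpha''/(\alpha V_\alpha)$ on $(a,b)$, (3.1) applies, and
$$w''=\alpha wm-(\alpha-\gamma)V_\gamma m,\qquad h''\le\alpha hm-(\alpha-\gamma)V_\gamma m .$$
Moreover $h\ge0=w$ at $a$ and $b$. Hence $\max(w-h,0)$ is convex and vanishes at $a$ and $b$, so $h\ge w$. Thus
$$V_\gamma(x)-V_\alpha(x)\ge(\alpha-\gamma)\big(P_\alpha(x)/\alpha+o(1)\big)$$
as $\gamma\to\alpha$ from either side. This gives (3.3). ∎

**Proposition 3.2.** *Let $I$ be bounded, $g>0$ on $[l,r]$, and $\beta>0$. If $\Gamma^1_\alpha=\Gamma^2_\alpha$ for all $\alpha\ge\beta$, then $V^1_\alpha=V^2_\alpha$ for all $\alpha\ge\beta$.*

*Proof.* All value functions lie between $\min g$ and $\max g$. Below, $K$ denotes constants depending only on these two numbers, and $\|\cdot\|$ is the supremum norm on $I$.

Fix $\alpha\ge\beta$ and put $h=h_\alpha:=V^1_\alpha-V^2_\alpha$. On a component $(a,b)$ of the common continuation region write $u_i:=V^i_\alpha$ and $G_i:=G[u_i]$. Since $h(a)=h(b)=0$, (3.1) gives
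$$\int G_1(x,y)\,h''(dy)=-h(x)+\int G_1(x,y)\frac{h(y)}{u_1(y)}\,u_1''(dy).$$
Therefore
$$P^1_\alpha(x)-P^2_\alpha(x)+h(x)=\int G_1(x,y)\frac{h(y)}{u_1(y)}\,u_1''(dy)+\int(G_1-G_2)(x,y)\,u_2''(dy).$$
By (3.2) we have $|G_1-G_2|\le K\|h\|G_2$. So the right side is at most $K\|h\|(P^1_\alpha+P^2_\alpha)(x)$ in absolute value.

Let $L$ be the affine function agreeing with $g$ at $a$ and $b$. Using (3.2) once more,
$$P^i_\alpha(x)\le K\int G[1](x,y)\,u_i''(dy)=K\,(L-u_i)(x)\le K\operatorname*{osc}_{[a,b]}g .$$
With Lemma 3.1 we obtain, for each $x$ and almost every $\alpha\ge\beta$,
$$|\alpha\,\partial_\alpha h_\alpha(x)-h_\alpha(x)|\le\eta(\alpha)\|h_\alpha\|, \tag{3.4}$$
where $\eta(\alpha)$ is $K$ times the supremum of the oscillations of $g$ over the components of $C_\alpha$. For $x\in\Gamma_\alpha$ the left side of (3.4) is zero.

The function $\eta$ is non-increasing. It tends to $0$ as $\alpha\to\infty$, because $g$ is uniformly continuous and $\Gamma_\alpha$ increases to a dense set. Since $h_\alpha(x)/\alpha$ is locally Lipschitz in $\alpha$ and tends to $0$, integration of (3.4) yields
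$$\|h_\alpha\|\le\alpha\int_\alpha^\infty\eta(\gamma)\|h_\gamma\|\,\frac{d\gamma}{\gamma^2},\qquad\alpha\ge\beta .$$
Choose $\beta'\ge\beta$ with $\eta(\beta')\le1/2$. The finite number $\sup_{\alpha\ge\beta'}\|h_\alpha\|$ is then at most half of itself, hence zero. Gronwall's inequality on $[\beta,\beta']$ finishes the proof. ∎

These estimates break down when $g$ vanishes at an end point. A maximum principle then takes over.

**Proposition 3.3.** *Let $I$ be bounded and $k\in[l,r)$. Assume that $g=0$ on $[l,k]$, that $g>0$ on $(k,r]$, and that $m_1=m_2$ on $(l,k]$. If $\beta>0$ and $\Gamma^1_\alpha=\Gamma^2_\alpha$ for all $\alpha\ge\beta$, then $V^1_\beta=V^2_\beta$.*

*Proof.* By Proposition 3.2 and the restriction property,
$$V^1_\gamma=V^2_\gamma\ \text{ on } [z,r]\quad\text{whenever }\gamma\ge\beta,\ z\in\Gamma_\gamma . \tag{3.5}$$
Let $b:=\inf(\Gamma_\beta\cup\{r\})$. Then $V^1_\beta=V^2_\beta$ on $[b,r]$, so we may assume $b>l$. In that case $b>k$, and on $(l,b)$ the two critical rates equal the same function $A>\beta$.

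Let $\psi^i_\alpha$ be the increasing fundamental solution for $m_i$. Thus $\mathbb E_x(e^{-\alpha\tau_y})=\psi_\alpha(x)/\psi_\alpha(y)$ for $x\le y$, where $\tau_y$ is the hitting time of $y$. This formula shows that $V_\alpha/\psi_\alpha$ is non-increasing, that $\psi_\alpha/\psi_\gamma$ is non-decreasing for $\alpha\ge\gamma$, and, as $l$ is finite, that $\psi_\alpha(l+)=0$.

*Step 1: an envelope common to both diffusions.* For $y\in(k,b)$ let $\lambda(y):=\inf_{(l,y]}A$. This function is non-increasing, and takes values in $[\beta,\infty)$ by Lemma 2.2(ii). Letting $\gamma\downarrow\lambda(y)$ in (3.5), we see that
$$\Phi(y):=V^i_{\lambda(y)}(y)$$
does not depend on $i$. We claim that, for $i=1,2$,
$$\Phi(x)\le\Phi(y)\,\frac{\psi^i_{\lambda(y)}(x)}{\psi^i_{\lambda(y)}(y)},\qquad x,y\in(k,b). \tag{3.6}$$

Drop the index $i$, and put $\alpha:=\lambda(y)$ and $c:=\Phi(y)/\psi_\alpha(y)$. By Lemma 2.2(i), $V_\alpha$ is $\alpha$-harmonic on $(l,y)$, and it vanishes at $l$. Hence $V_\alpha=c\psi_\alpha$ on $(l,y]$, and therefore $g\le V_\alpha\le c\psi_\alpha$ on $I$. If $\lambda(x)\ge\alpha$, then $\Phi(x)\le V_\alpha(x)$, and (3.6) follows.

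If $\lambda(x)<\alpha$, take $\gamma\in(\lambda(x),\alpha)$ and $z\in\Gamma_\gamma\cap(l,x]$. The function $V_\gamma/\psi_\alpha$ is non-increasing and is at most $c$ at $z$. So it is at most $c$ at $x$, and letting $\gamma\downarrow\lambda(x)$ gives (3.6).

By (3.6), $\Phi$ is non-decreasing. For almost every $y$ it is therefore differentiable at $y$, and neither $m_i$ has an atom there. At such a point (3.6) shows that $\Phi$, $\psi^1_{\lambda(y)}$ and $\psi^2_{\lambda(y)}$ have the same logarithmic derivative. Setting
$$W_\alpha:=(\psi^1_\alpha)^+\psi^2_\alpha-\psi^1_\alpha(\psi^2_\alpha)^+,$$
we conclude that $W_{\lambda(y)}(y)=0$ for almost every $y\in(k,b)$.

*Step 2: the maximum principle.* The functions $\psi^i_\alpha$ are convex, increasing and vanish at $l$. Hence $W_\alpha(l+)=0$ and
$$W_\alpha(y)=\alpha\int_{(l,y]}\psi^1_\alpha\psi^2_\alpha\,d(m_1-m_2),$$
the integral converging absolutely. In particular $W_\beta$ is right-continuous, vanishes on $(l,k]$, and satisfies $W_\beta(k+)=0$.

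For $\alpha\ge\beta$ the function $R_\alpha:=\psi^1_\alpha\psi^2_\alpha/(\psi^1_\beta\psi^2_\beta)$ is positive, continuous and non-decreasing, and $dW_\alpha=(\alpha/\beta)R_\alpha\,dW_\beta$. Integration by parts and Step 1 give, for almost every $y\in(k,b)$,
$$W_\beta(y)=\frac1{R_\alpha(y)}\int_{(l,y)}W_\beta\,dR_\alpha,\qquad\alpha=\lambda(y). \tag{3.7}$$

Fix $y_1\in(k,b)$, and suppose that $M:=\sup_{(l,y_1)}|W_\beta|>0$. Choose $k_1\in(k,y_1)$ with $|W_\beta|\le M/2$ on $(l,k_1]$. For almost every $y\in(k_1,y_1)$, (3.7) yields
$$|W_\beta(y)|\le M-\frac M2\,\frac{R_{\lambda(y)}(k_1)}{R_{\lambda(y)}(y)}\le M-\frac M2\,\frac{R_{\lambda(k_1)}(k_1)}{R_{\lambda(k_1)}(y_1)}.$$
Here we used that $R_\alpha(k_1)/R_\alpha(y)$ is non-increasing in both $y$ and $\alpha$. By right-continuity the bound holds for all $y\in(k_1,y_1)$, contradicting the definition of $M$.

So $W_\beta=0$ on $(l,b)$. On this interval $V^1_\beta$ and $V^2_\beta$ are thus multiples of the same function. They have the same positive limit at $b$, so they coincide. ∎

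**Theorem 3.4.** *Assume that $\{g>0\}$ is an interval and that $m_1=m_2$ on $\{g=0\}$. (Both conditions hold if $g>0$ on $I$.) Let $\beta\ge0$, and suppose that $\Gamma^1_\alpha=\Gamma^2_\alpha$ for all $\alpha>\beta$. Then $V^1_\alpha=V^2_\alpha$ for all $\alpha>\beta$, and*
$$m_1=m_2\quad\text{on}\quad\bigcup_{\alpha>\beta}C_\alpha=\{A>\beta\}.$$

*Proof.* Let $\gamma>\beta$, and suppose first that there is a point $b\in\Gamma_\gamma$. By the restriction property we may treat $(l,b)$ and $(b,r)$ separately, and by symmetry it suffices to treat $(l,b)$. If $l$ is finite, Proposition 3.2 or 3.3 gives $V^1_\gamma=V^2_\gamma$ there.

If $l=-\infty$, substitute
$$\tilde x:=\frac1{1+b-x}\in(0,1),\qquad\tilde u(\tilde x):=\tilde x\,u(x),$$
and let $\tilde m_i$ be the image of $\tilde x^{-2}m_i(dx)$. The measure $\tilde u''$ is the image of $\tilde x^{-1}u''(dx)$. Hence (1.1) and conditions (a)–(c) of Lemma 2.1 are preserved, and we are back in the bounded case.

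Suppose next that $\Gamma_\gamma=\emptyset$. Then $\alpha_0:=\inf A$ lies in $[\gamma,\infty)$ and is the same for both measures. The first case gives $V^1_\alpha=V^2_\alpha$ for $\alpha>\alpha_0$, and by continuity also for $\alpha=\alpha_0$. By Lemma 2.2(i), this common function is $\alpha_0$-harmonic on $I$ for both measures. Hence $m_1=m_2$.

The last assertion follows because $m_i=V_\alpha''/(\alpha V_\alpha)$ on $C_\alpha$. ∎

**Remark 3.5.** (i) The conclusion cannot be extended to $\{A=0\}$: for concave $g$ we have $\Gamma_\alpha=I$ whatever $m$ is.

(ii) The assumption on $\{g=0\}$ is needed. Let $g(x)=\max(x,0)$ on $\mathbb R$, and let $m$ have constant densities $p$ and $q$ on the two half-lines. By scaling, $\Gamma_\alpha=[c(p,q)/\sqrt\alpha,\infty)$, with $c$ homogeneous of degree $-1/2$. So every ratio $p/q$ is compatible with the same thresholds.

The assumption that $\{g>0\}$ is an interval cannot be dropped either.

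**Example 3.6.** *For $g(x)=x^2$ and a suitable bounded interval $I\ni0$, there is a continuum of speed measures, none charging $\{0\}$, which have the same critical discount rate $A>0$.*

Let $\delta_0>0$ be small, and put $\delta_{n+1}:=\delta_n^3$, $z_n:=(-1)^n\delta_n^2$ and $I:=(z_1,z_0)$. For $n\ge2$, let $J_n$ be the open interval between $z_{n-1}$ and $z_{n-2}$. Then $D_n:=J_n\setminus J_{n+1}$ is the interval from $z_n$ (included) to $z_{n-2}$ (excluded). Define
$$A:=\alpha_n:=\delta_{n-1}^{-10}\ \text{ on } D_n,\qquad A(0):=\infty .$$
For a sequence $t=(t_n)_{n\ge2}$ in $[-1,1]$, let
$$m_t(dx):=\frac{2\,dx}{A(x)x^2}+\sum_{n\ge2}e^{t_n}\delta_{n-1}\,\varepsilon_{z_n}(dx),$$
where $\varepsilon_z$ is the Dirac measure at $z$. The first term gives $D_n$ mass at most $2\delta_{n-1}^4$, so $m_t\in\mathcal M$.

Let $U_n$ be the function which equals $g$ off $J_{n+1}$ and is $\alpha_n$-harmonic on $J_{n+1}$ with boundary values $g$. Let $j_n$ be the jump of its derivative at $z_n$, and write $\delta:=\delta_{n-1}$. Since $g$ is $\alpha_n$-harmonic inside $D_n$, the function $U_n$ is $\alpha_n$-harmonic on $J_n$ exactly when
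$$j_n=\alpha_n\,g(z_n)\,m_t(\{z_n\})=e^{t_n}\delta^3. \tag{3.8}$$

We now compute $j_n$, with error terms uniform in $n$ and $t$. After a reflection if necessary, $z_{n-1}=-\delta^2$, $z_{n+1}=-\delta^{18}$ and $z_n=\delta^6$. Let $u,v$ be $\alpha_n$-harmonic on $J_{n+1}$, with $(u,u^-)=(0,-1)$ and $(v,v^-)=(1,0)$ at $z_n$. Iteration of the integral equation gives
$$u(z_{n-1})=\sum_{p\ge0}\alpha_n^p\int\prod_{q=0}^{p}(y_q-y_{q+1})\;m_t(dy_1)\cdots m_t(dy_p),$$
where $z_n=y_0>y_1>\dots>y_{p+1}=z_{n-1}$. The same series without the factor $y_0-y_1$ gives $v(z_{n-1})$.

If only the atom at $z_{n+1}$ is kept, the two series equal $e^{t_{n+1}}\delta(1+O(\delta))$ and $O(\delta^{-5})$, respectively. The rest of $m_t$ has mass $O(\delta^9)$ on $J_{n+1}$. Inserting one more point into a product multiplies it by at most $|J_{n+1}|\le2\delta^2$. So the rest multiplies each series by a factor between $1$ and $\exp(O(\alpha_n\delta^2\delta^9))=1+O(\delta)$. Consequently
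$$j_n=2\delta^6+\frac{\delta^4-\delta^{12}v(z_{n-1})}{u(z_{n-1})}=\delta^3\exp\big(-t_{n+1}+e_n(t)\big),\qquad|e_n(t)|\le K\delta_{n-1},$$
with an absolute constant $K$. The series also show that $e_n$ is continuous in the product topology.

Thus (3.8) reads $t_n+t_{n+1}=e_n(t)$. Take $\delta_0$ so small that $K\sum\delta_n\le1/2$. For $|\theta|\le1/2$, the map
$$t\mapsto\Big((-1)^n\theta+\sum_{q\ge n}(-1)^{q-n}e_q(t)\Big)_{n\ge2}$$
sends the cube $\prod_{n\ge2}[-1,1]$ continuously into itself. By the Schauder–Tychonoff theorem it has a fixed point $t$. This point satisfies (3.8) for all $n$, and $(-1)^nt_n\to\theta$. Different values of $\theta$ therefore give different measures.

It remains to check that $A_{m_t}=A$. On $J_{n+1}$, the functions $U_n$ and $U_{n+1}$ are harmonic for the rates $\alpha_n<\alpha_{n+1}$ and have the same boundary values. Hence $U_n\ge U_{n+1}$ on $I$. Since $U_q(x)=g(x)$ for $x\ne0$ and large $q$, it follows that $U_n\ge g$.

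Let $2\le q<n$. Inside $D_q$ we have $U_n''=\alpha_qU_nm_t$. Also $U_n\le U_q$ with equality at $z_q$, so the jump of the derivative of $U_n$ at $z_q$ is at most $j_q=\alpha_qg(z_q)m_t(\{z_q\})$. Thus $U_n''\le\alpha_nU_nm_t$ on $I$, and Lemma 2.1 gives $U_n=V_{\alpha_n}$. So $A_{m_t}\le\alpha_n$ off $J_{n+1}$, while $A_{m_t}\ge\alpha_n$ on $J_n$ by Lemma 2.2(i). This proves the claim.

## 4 Existence and continuity

Let $\mathcal A$ be the set of lower semicontinuous functions $A:I\to(0,\infty]$ which are finite on a dense set. Through $\Gamma_\alpha=\{A\le\alpha\}$, these functions correspond bijectively to the families $(\Gamma_\alpha)_{\alpha>0}$ of relatively closed subsets of $I$ such that
$$\Gamma_\alpha=\bigcap_{\gamma>\alpha}\Gamma_\gamma\ \text{ for all }\alpha>0,\qquad\bigcap_{\alpha>0}\Gamma_\alpha=\emptyset,\qquad\bigcup_{\alpha>0}\Gamma_\alpha\ \text{ is dense}. \tag{4.1}$$

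We equip $\mathcal M$ with vague convergence and $\mathcal A$ with epi-convergence. That is, $A_n\to A$ means
$$\liminf_n\,\inf_QA_n\ge\inf_QA,\qquad\limsup_n\,\inf_OA_n\le\inf_OA$$
for all compact $Q\subset I$ and all open $O\subset I$. Both convergences are metrizable; for the second see Rockafellar and Wets [15, Chapter 7].

In the next two lemmas $g$ is strictly positive and strictly convex. By Lemma 2.2, $A_m\in\mathcal A$ for every $m\in\mathcal M$.

**Lemma 4.1.** *If $A\in\mathcal A$ takes finitely many values, all finite, then $A=A_m$ for some $m\in\mathcal M$.*

*Proof.* We use induction on the number of values. If $A\equiv\alpha$, take $m:=g''/(\alpha g)$. Then $V_\alpha=g$ by Lemma 2.1, and $A_m\equiv\alpha$ by Lemma 2.2(i).

Otherwise let $\alpha<\hat\alpha$ be the two smallest values of $A$, and let $F:=\{A=\alpha\}$, a closed set. By induction there is $\hat m\in\mathcal M$ with critical rate $\max(A,\hat\alpha)$. Denote its value functions by $\hat V_\gamma$.

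For a component $J$ of $I\setminus F$, let $V^J_\gamma$ and $A^J$ refer to the problem $(J,\hat m|_J,g|_J)$. By the restriction property, $V^J_\gamma=\hat V_\gamma$ on $J$ for $\gamma\ge\hat\alpha$. In particular $V^J_{\hat\alpha}$ is $\hat\alpha$-harmonic on $J$, so $A^J\ge\hat\alpha$. These two facts give $A^J=A$ on $J$.

Put $U:=g$ on $F$ and $U:=V^J_\alpha$ on each $J$. The function equal to $V^J_\alpha$ on a single $J$ and to $g$ elsewhere is convex by (∗). Since $U$ is the supremum of these functions, it is convex.

Moreover $U$ satisfies condition (c) of Lemma 2.1. This is clear at an end point of $I$ which is also an end point of some $J$. At an end point where $F$ accumulates, $U(x)/(1+|x|)$ has a limit in $[0,\infty]$ by convexity, and this limit can be computed along $F$.

Now define $m:=U''/(\alpha U)$. This measure equals $\hat m$ off $F$ and $g''/(\alpha g)$ in the interior of $F$, so $m\in\mathcal M$. By Lemma 2.1, its value function at rate $\alpha$ is $U$. Hence $A_m\ge\alpha$ by Lemma 2.2(i), with equality on $F$. The restriction property then gives $A_m=A^J=A$ on each $J$. ∎

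**Lemma 4.2.** *Let $m_n\in\mathcal M$.*

*(i) If $m_n\to m\in\mathcal M$, then $A_{m_n}\to A_m$.*

*(ii) If $A_{m_n}\to A\in\mathcal A$, then a subsequence of $(m_n)$ converges in $\mathcal M$.*

*Proof.* Let $V^n_\alpha$ denote the value functions for $m_n$. They are convex.

(i) The majorants in the proof of Lemma 2.1 can be chosen locally bounded uniformly in $n$. So $(V^n_\alpha)_n$ is relatively compact for locally uniform convergence. Any limit $u$ satisfies (a) and (b) for $m$; here we use that compact subsets of $\{u>g\}$ eventually lie in the continuation regions along the subsequence.

The limit also satisfies (c). If $r<\infty$, then to the right of a fixed $x_0$ the function $V^n_\alpha$ lies below the chord from $(x_0,V^n_\alpha(x_0))$ to $(r,g(r-))$. If $r=\infty$, its slopes are at most $\lim_{x\to\infty}g(x)/x$. These bounds pass to $u$, and $l$ is treated in the same way. Hence $V^n_\alpha\to V_\alpha$ locally uniformly.

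If $0<\alpha<\inf_QA_m$ with $Q$ compact, then $V_\alpha>g$ on $Q$, so $A_{m_n}>\alpha$ on $Q$ for large $n$. If $A_{m_n}\ge\alpha$ on an open set $O$ for infinitely many $n$, then $V_\alpha$ is $\alpha$-harmonic on $O$, so $A_m\ge\alpha$ on $O$. This proves $A_{m_n}\to A_m$.

(ii) Let $Q$ be compact and $0<\alpha<\inf_QA$. For large $n$, the set $Q$ lies in the continuation region of $V^n_\alpha$, so
$$\alpha\,(\min_Qg)\,m_n(Q)\le(V^n_\alpha)''(Q).$$
The right side is bounded in $n$. Indeed, if $I\ne\mathbb R$, the convex functions $V^n_\alpha$ lie between $0$ and a fixed affine function. If $I=\mathbb R$, their slopes lie between the asymptotic slopes of $g$. Hence a subsequence of $(m_n)$ converges vaguely to a Radon measure $m$.

To see that $m$ has full support, let $Q\subset I$ be a non-degenerate compact interval. Choose open intervals $O_1,O_2,O_3\subset Q$ with disjoint closures, ordered from left to right, and take $\alpha>\max_j\inf_{O_j}A$. For large $n$ there are points $x_j\in O_j$ with $V^n_\alpha(x_j)=g(x_j)$. By convexity $V^n_\alpha\le\max_Qg$ on $[x_1,x_3]$, and so
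$$\alpha\,(\max_Qg)\,m_n(Q)\ge(V^n_\alpha)''\big((x_1,x_3)\big)\ge\frac{g(x_3)-g(x_2)}{x_3-x_2}-\frac{g(x_2)-g(x_1)}{x_2-x_1}.$$
By strict convexity and compactness, the last expression is bounded away from zero. Thus $m(Q)\ge\liminf m_n(Q)>0$. ∎

**Theorem 4.3.** *Let $g$ be a reward satisfying (1.1). The map $m\mapsto A_m$ is a bijection from $\mathcal M$ onto $\mathcal A$ if and only if $g$ is strictly positive and strictly convex on $I$. In that case it is a homeomorphism, and every family of closed sets satisfying (4.1) is the family of stopping regions of exactly one $m\in\mathcal M$.*

*Proof.* If the map is onto, then $A_m\equiv1$ for some $m$. For this measure $g=V_1>0$ and, by Lemma 2.2(i), $g''=g\,m$. So $g$ is strictly convex.

Conversely, let $g$ be strictly positive and strictly convex. Since $A_m>0$, Theorem 3.4 with $\beta=0$ shows that the map is injective.

Given $A\in\mathcal A$, put $A_n:=\min(n,\lceil nA\rceil/n)$. These functions belong to $\mathcal A$ and take finitely many finite values. They converge to $A$, because $\min(n,A)\le A_n\le A+1/n$. By Lemma 4.1, $A_n=A_{m_n}$ for some $m_n\in\mathcal M$. By Lemma 4.2, a subsequence of $(m_n)$ converges to some $m\in\mathcal M$, and $A_m=A$. So the map is onto.

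Continuity is Lemma 4.2(i). Finally, let $A_{m_n}\to A_m$. By Lemma 4.2(ii), every subsequence of $(m_n)$ has a further subsequence converging in $\mathcal M$. Its limit is $m$, by continuity and injectivity. Hence $m_n\to m$. ∎

**Remark 4.4.** The theorem applies, for instance, to $g(x)=1+x^2$ on any bounded interval and to $g(x)=\sqrt{1+x^2}$ on $\mathbb R$. It also shows why the scale has to be given. The same family (4.1) is produced by one diffusion for each scale function $S$ such that $g\circ S^{-1}$ satisfies the hypotheses.

## 5 Application to smooth fit

### 5.1 The rates at which smooth fit fails

From now on $g$ is continuously differentiable on $\{g>0\}$. At a point $z\in\Gamma_\alpha$, the inequality $V_\alpha\ge g$ gives
$$V^-_\alpha(z)\le g'(z)\le V^+_\alpha(z). \tag{5.1}$$
*Smooth fit* holds at $z$ if both inequalities are equalities. By (2.1) it can fail only at a sticky point, that is, at an atom of $m$; see [17, 18]. Failure caused by an irregular scale function, as in Peskir [14], does not arise in natural scale.

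The next theorem says exactly when failure occurs. Put
$$A(z-):=\liminf_{x\uparrow z}A(x),\qquad A(z+):=\liminf_{x\downarrow z}A(x),\qquad A^*(z):=\max\{A(z-),A(z+)\}.$$
All three are at least $A(z)$.

**Theorem 5.1.** *Let $g$ be $C^1$ on $\{g>0\}$, and let $g(z)>0$.*

*(i) If $z\in\Gamma_\alpha$, then $V^-_\alpha(z)=g'(z)$ if and only if $\alpha\ge A(z-)$, and $V^+_\alpha(z)=g'(z)$ if and only if $\alpha\ge A(z+)$. Hence smooth fit fails at $z$ exactly for the positive rates in $[A(z),A^*(z))$.*

*(ii) If $\alpha=A(z)\in(0,\infty)$, then $\sigma_{V_\alpha}(\{z\})=0$.*

*(iii) If $A(z)>0$, then $z$ is sticky if and only if $A(z)<A^*(z)$.*

*Proof.* (i) By symmetry we consider only the left derivative. Suppose $\alpha<\gamma<A(z-)$. The function $f:=V_\alpha-V_\gamma\ge0$ vanishes at $z$, and $f''=(\alpha V_\alpha-\gamma V_\gamma)m$ immediately to the left of $z$. So $f$ is strictly concave there, which forces $f^-(z)<0$. Thus $V^-_\alpha(z)<V^-_\gamma(z)\le g'(z)$.

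Conversely, suppose $V^-_\alpha(z)<g'(z)$. From $V_\gamma''\le\gamma V_\gamma m$ we get, for $x<z$,
$$V^-_\gamma(z)\le\frac{V_\gamma(z)-V_\gamma(x)}{z-x}+\gamma\int_{(x,z)}V_\gamma\,dm .$$
Letting $\gamma\downarrow\alpha$ and then $x\uparrow z$ shows that $V^-_\gamma(z)<g'(z)$ for some $\gamma>\alpha$. Since $V_\gamma(z)=g(z)$, we have $V_\gamma>g$ immediately to the left of $z$. Hence $A(z-)\ge\gamma>\alpha$.

(ii) and (iii). Let $0<\gamma<A(z)$, and take $x<z<y$ with $g>0$ on $[x,y]$. The function $V_\gamma$ is convex on the component of $C_\gamma$ containing $z$. Either this component contains $(x,z)$, or its left end point lies in $(x,z)$ and (5.1) applies there. The same holds on the right, so
$$V^-_\gamma(z)\ge\min\Big\{\frac{V_\gamma(z)-V_\gamma(x)}{z-x},\ \min_{[x,z]}g'\Big\},\qquad V^+_\gamma(z)\le\max\Big\{\frac{V_\gamma(y)-V_\gamma(z)}{y-z},\ \max_{[z,y]}g'\Big\}.$$
On the other hand, $V^+_\gamma(z)-V^-_\gamma(z)=\gamma V_\gamma(z)m(\{z\})$.

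If $A(z)=\infty$, the two bounds stay bounded as $\gamma\to\infty$. Hence $m(\{z\})=0$, in agreement with (iii).

If $\alpha=A(z)<\infty$, let $\gamma\uparrow\alpha$ and then $x,y\to z$. In view of (5.1),
$$\alpha g(z)m(\{z\})\le V^+_\alpha(z)-V^-_\alpha(z).$$
Comparison with (2.1) proves (ii) and shows that equality holds. So $z$ is sticky exactly when smooth fit fails at $z$ for $\alpha=A(z)$. Now (iii) follows from (i). ∎

Let $E_m$ be the set of rates $\alpha>0$ for which smooth fit fails at some point of $\Gamma_\alpha$.

**Corollary 5.2.** *Let $g$ be $C^1$ on $\{g>0\}$. For every $m\in\mathcal M$, the set $E_m$ is an at most countable union of intervals $[a,b)$ with $0<a<b<\infty$. If in addition $g$ is strictly positive and strictly convex, the following hold.*

*(i) $E_m=\emptyset$ if and only if $m$ has no atoms.*

*(ii) Every at most countable union of such intervals equals $E_m$ for some $m\in\mathcal M$.*

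*(iii) There is $m\in\mathcal M$ such that, for every $\alpha>0$, the set $\Gamma_\alpha$ accumulates exactly at $l$ and $r$, and*
$$V^-_\alpha(z)<g'(z)<V^+_\alpha(z)\qquad\text{for all } z\in\Gamma_\alpha .$$

*Proof.* By Theorem 5.1(i), $E_m$ is the union of the sets $[A(z),A^*(z))\cap(0,\infty)$ over the countably many sticky points with $g(z)>0$. Each of these sets is a union of the stated form. Claim (i) follows from Theorem 5.1(iii), since $A>0$.

(ii) Given intervals $[a_j,b_j)$, choose distinct points $z_j$ without accumulation point in $I$, and a continuous function $B:I\to(0,\infty)$ with $B(z_j)=b_j$. Put $A(z_j):=a_j$, and $A:=B$ elsewhere. Then $A\in\mathcal A$ and $A^*=B$. The measure given by Theorem 4.3 has $E_m=\bigcup_j[a_j,b_j)$.

(iii) Let $(y_n)_{n\in\mathbb Z}$ increase strictly from $l$ to $r$. Let $(z_n)_{n\ge1}$ be a dense sequence of distinct points, all different from the $y_n$. Put
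$$A(y_n):=\frac1{1+|n|},\qquad A(z_n):=n,\qquad A:=\infty\ \text{ elsewhere}.$$
Each set $\{A\le\alpha\}$ accumulates exactly at $l$ and $r$. Hence $A\in\mathcal A$, and $A(z-)=A(z+)=\infty$ for all $z$. Apply Theorems 4.3 and 5.1(i). ∎

In (iii) all components of $C_\alpha$ are relatively compact in $I$, so the first entrance time into $\Gamma_\alpha$ is optimal. Thus even a real analytic reward admits a regular diffusion in natural scale for which the optimal rule never satisfies smooth fit, at any boundary point or any discount rate.

### 5.2 Example: Sticky Brownian motion

Let $I=\mathbb R$, $g(x)=\max(1+x,0)$ and $m(dx)=2\,dx+2c\,\varepsilon_0(dx)$ with $c>0$. The thresholds found in [18, Proposition 4.5] show that $A$ is positive and non-increasing, with
$$A(x)=\frac1{2(1+x)^2}\quad(-1<x<0),\qquad A(0)=A(0+)=\alpha_1,$$
where $\alpha_1$ is the root of $\sqrt{2\alpha}+2\alpha c=1$.

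The interval $[\alpha_1,1/2)$ on which smooth fit fails is therefore the jump $[A(0),A(0-))$, as in Theorem 5.1(i). Salminen and Ta observe that the Riesz measure of the value function has no atom at $0$ when $\alpha=\alpha_1$. This is an instance of Theorem 5.1(ii).

Finally, Theorem 3.4 shows that the thresholds determine much more than the parameter $c$. Among all $m\in\mathcal M$ that equal $2\,dx$ on $(-\infty,-1]$, only this sticky Brownian motion has these thresholds for all $\alpha>0$.
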